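# Certifying Global Identifiability in Volume-Based Dictionary Learning: A Gauss–Hermite Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the volume of a complete dictionary under $\ell_1$ constraints identifies it whenever the coefficient matrix is sufficiently scattered. We ask how many samples an efficient algorithm needs in order to *prove* that this condition holds. For Bernoulli-Gaussian coefficients with $k$ rows and fixed density $p$, we find a power of $k$ whose exponent jumps infinitely often. The jumps occur at densities $p_1=\pi/6$, $p_2\approx0.6976$, $p_3\approx0.7787,\dots$ given by Gauss–Hermite quadrature. For $p_{r-1}<p<p_r$, we give a polynomial-time test that never accepts a matrix violating the condition, and accepts a Bernoulli-Gaussian matrix with high probability from $O(k^{2r}\log k)$ samples. We prove a lower bound with the same exponent against low-degree polynomials. Finally, we show that the growth of the exponent is not an artifact of sufficient scattering: in the same sense, certifying global optimality itself takes $k^{\Theta(1/(1-p))}$ samples.

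## 1 Introduction

Complete dictionary learning factors a data matrix $X\in\mathbb R^{k\times n}$ as $X=AS$, with $A$ nonsingular and $S$ sparse. The theory of its $\ell_1$ formulations was at first local [Gribonval and Schnass, 2010, Wu and Yu, 2017]. Hu and Huang [2023] obtained a global guarantee for

$$\underset{A,S}{\text{minimize}}\ \ |\det A|\qquad\text{subject to}\quad X=AS,\quad \|S_{j,:}\|_1\le1,\ \ j=1,\dots,k.\tag{1}$$

Their Theorem 3.2 states that if $X=A^\natural S^\natural$, with $A^\natural$ nonsingular and $S^\natural$ *sufficiently scattered* (see §2), then every minimizer of (1) is $(A^\natural,S^\natural)$ up to permutation and scaling. The condition has since been adapted to overcomplete dictionaries [Sun and Huang, 2025] and blind system identification [Poe et al., 2026].

The condition involves only the coefficients, so it can be tested on the output of a local solver. A positive answer proves that the output is the essentially unique global minimizer.

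### 1.1 Certifying identifiability

Hu and Huang observe that this test is a nonconvex quadratic program, and turn to the Bernoulli-Gaussian model $\mathcal{BG}(p)$. In this model $S=B\odot G$, where all entries of $B$ and $G$ are independent, those of $B$ are Bernoulli$(p)$, and those of $G$ are standard normal. They report a sample size of order $k\log k$ for fixed $p$. Such a bound says that the condition is likely, but does not verify it for the matrix at hand. We use the notion of verification studied for restricted isometry by Wang et al. [2016].

**Definition 1.1 (Certificate).** A certificate for a property of matrices is an algorithm that accepts only matrices with that property. It *succeeds* on a random model if it accepts with probability $1-o(1)$ as $k\to\infty$.

Gillis and Luce [2024] check the nonnegative version of sufficient scattering with a global solver, without a polynomial bound on the running time. Wang et al. [2020] test whether a dictionary is a sharp local minimum of an $\ell_1$ criterion.

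The closest results concern Euclidean sections. For Gaussian $G$, an inequality $\|G^\top w\|_1\ge cn\|w\|$ can be certified for all $w$ when $n$ is of order $k^2$ [Barak et al., 2012]. There is low-degree evidence that this order is needed [Chen and d'Orsi, 2022], and there are tradeoffs with running time and distortion [Guruswami et al., 2024, Diakonikolas et al., 2024]. These certificates lose at least a constant factor. Sufficient scattering allows no such loss, because its defining inequality is tight at every coordinate vector.

### 1.2 This paper

We determine the sample exponent for certifying sufficient scattering, at every fixed density outside an explicit sequence.

1. We give a deterministic spectral condition that implies sufficient scattering and can be checked in polynomial time.
2. We show that $\mathcal{BG}(p)$ satisfies it from $O(k^{2r}\log k)$ samples when $p<p_r$. When $p>p_{r-1}$, we prove that the exponent $2r$ is necessary for low-degree polynomials.
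3. We prove a low-degree lower bound of $k^{\Omega(1/(1-p))}$ samples for certifying global optimality in (1), whatever sufficient condition is used.

The upper bounds are unconditional. The lower bounds are theorems about polynomial tests. They are standard evidence of computational hardness, but do not cover all polynomial-time algorithms.

Several ideas come from earlier work. Moment matching is used as a test by Gollakota et al. [2023]. Splitting a linear form into large and small coefficients is familiar from Diakonikolas et al. [2010]. Hiding a quadrature rule in a random direction is due to Diakonikolas et al. [2017], and we use planting to obstruct certification as in Bandeira et al. [2020]. The main new step is an inequality for a shifted moment problem, Lemma 3.3, which makes the two bounds meet.

## 2 Problem Formulation

Throughout, $p\in(0,1)$ is fixed, $g$ is standard normal, $\mu=\mathrm E|g|=\sqrt{2/\pi}$, and $s$ is a column drawn from $\mathcal{BG}(p)$.

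Let $S$ have nonzero rows, and let $\widetilde S$ be $S$ with its rows scaled to unit $\ell_1$ norm. Then $S$ is sufficiently scattered if the zonotope $\widetilde S[-1,1]^n$ contains the unit ball and its boundary meets the ball only at $\pm e_1,\dots,\pm e_k$. The support function of this zonotope is $\|\widetilde S^\top w\|_1$. With $\bar S=np\mu\,\widetilde S$, the condition is therefore

$$\tfrac1n\|\bar S^\top w\|_1>p\mu\qquad\text{for all unit vectors } w\notin\{\pm e_1,\dots,\pm e_k\}.\tag{2}$$

Let $\mathrm{He}_j$ be the monic Hermite polynomials for the law of $g$. The Gauss–Hermite rule $\nu_r$ is the probability measure on the zeros of $\mathrm{He}_{2r+1}$ that has the same moments as $g$ up to order $4r+1$. Define

$$m_r=\mathrm E_{Y\sim\nu_r}|Y|,\qquad p_r=(m_r/\mu)^2 .$$

Thus $p_0=0$ and $p_1=\pi/6$. Appendix A shows that $p_r$ is strictly increasing and that, for $r\ge1$,

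$$\frac1{4r+2}\le 1-p_r\le\frac2{2r+1}.\tag{3}$$

To see why these numbers appear, suppose that all entries of $w$ are small. Then $w^\top s$ is close in law to $\sqrt p\,g$. With about $k^{2r}$ samples, spectral methods control its empirical moments up to order $4r$. The best lower bound on the left side of (2) that these moments imply is $\sqrt p\,m_r$, which exceeds $p\mu$ exactly when $p<p_r$.

For the lower bounds, a *planted law* is the law of $S=B\odot G'$, where $B$ is the same Bernoulli mask and $G'$ is a random matrix that may depend on $B$. Its degree-$D$ advantage [Kunisky et al., 2019] is

$$\mathrm{Adv}_D=\sup_f\frac{\mathrm E_{\rm planted}f-\mathrm E_{\mathcal{BG}(p)}f}{\sqrt{\mathrm{Var}_{\mathcal{BG}(p)}f}} .$$

Here $f$ ranges over polynomials in $S$ of degree at most $D$, and we allow their coefficients to depend arbitrarily on $B$. If a property fails with high probability under a planted law, then any successful certificate for it distinguishes that law from $\mathcal{BG}(p)$. When $\mathrm{Adv}_D\to0$, no such polynomial separates the two laws.

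## 3 Certifiable identifiability

### 3.1 Deterministic characterization

Moments of $w^\top s$ do not suffice when $w$ has large entries, so we also condition on a bounded number of coordinates.

For an integer $\ell\ge2$, partition $\mathbb R$ into $\{0\}$, the intervals $\pm((a-1)/\ell,\,a/\ell]$ for $a=1,\dots,\ell^2$, and $\pm(\ell,\infty)$. A *cell over* $H\subseteq[k]$ is a subset of $\mathbb R^k$ obtained by restricting each coordinate in $H$ to one member of this partition.

**Assumption 3.1 ($(r,\ell)$-matched coefficients).** The rows of $S$ are nonzero, and the columns $\bar s_i$ of $\bar S$ satisfy

$$\Big|\frac1n\sum_{i:\,\bar s_i\in\mathcal C}f(\bar s_i)^2-\Pr[s\in\mathcal C]\,\mathrm Ef(s)^2\Big|\le\frac1\ell\Pr[s\in\mathcal C]\,\mathrm Ef(s)^2$$

for every $H$ with $|H|\le\ell$, every cell $\mathcal C$ over $H$, and every polynomial $f$ of degree at most $2r$ in the coordinates outside $H$.

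**Theorem 3.2.** *Let $0<p<p_r$. There is an integer $\ell$, depending only on $p$ and $r$, such that every $(r,\ell)$-matched matrix of any size is sufficiently scattered.*

The proof is in Appendix B. Near a coordinate vector, the zeros of the corresponding row make the left side of (2) grow linearly. Elsewhere we condition on the coordinates where $w$ is largest. The rest of $w^\top s$ then has nearly Gaussian moments, but its law may depend adversarially on the conditioned values.

To handle this, let $\mathcal M_r$ be the set of laws that share the first $4r$ moments of $g$, and put

$$\psi(x)=\inf_{Y\in\mathcal M_r}\mathrm E|x+Y| .$$

**Lemma 3.3.** *For $r\ge1$, $\sigma\ge0$ and $R=\sqrt{1+\sigma^2}$,*

$$\mathrm E\,\psi(\sigma g)\ \ge\ \mu R-(\mu-m_r)\,(2-1/R).$$

The simpler bound $\mathrm E\psi(\sigma g)\ge m_rR$ is too weak to reach $p_r$. The lemma, proved in Appendix A, implies that vectors mixing large and small entries never lower the threshold found in §2.

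### 3.2 Probabilistic characterization

In the following statements, $r\ge1$ is fixed and $n\ge k\to\infty$.

**Theorem 3.4.** *For every $p,r,\ell$ there is a constant $C$ such that $S\sim\mathcal{BG}(p)$ is $(r,\ell)$-matched with probability $1-o(1)$ whenever $n\ge Ck^{2r}\log k$.*

**Theorem 3.5.** *Let $p>p_{r-1}$. There is a planted law under which $S$ fails to be sufficiently scattered with probability $1-o(1)$, and for which $\mathrm{Adv}_D\to0$ whenever $n=o\big((k/D)^{2r}\big)$.*

One bad direction destroys sufficient scattering, but it need not destroy optimality. The next theorem hides an entire competing dictionary.

**Theorem 3.6.** *There is an absolute constant $c>0$ such that the following holds for $1-c/r\le p<1$. There is a planted law under which, with probability $1-o(1)$, for every nonsingular $A$, no rescaling of $(A,S)$ minimizes (1) with $X=AS$. For this law, $\mathrm{Adv}_D\to0$ whenever $n=o\big(k^{2r-1}/D^{6r+3}\big)$.*

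These theorems are proved in Appendices C and D. Together with the algorithm of §4, they give the main result.

**Corollary 3.7.** *Let $p_{r-1}<p<p_r$. Sufficient scattering has a polynomial-time certificate that succeeds on $\mathcal{BG}(p)$ for $n\ge Ck^{2r}\log k$. For every $\epsilon>0$ and $k\le n\le k^{2r-\epsilon}$, there is a planted law that violates the condition with probability $1-o(1)$ and has vanishing advantage up to degree $k^{\epsilon/(4r)}$.*

| Density | Samples for certification |
|---|---|
| $0<p<\pi/6\approx0.5236$ | $k^{2+o(1)}$ |
| $\pi/6<p<p_2\approx0.6976$ | $k^{4+o(1)}$ |
| $p_2<p<p_3\approx0.7787$ | $k^{6+o(1)}$ |
| $p_{r-1}<p<p_r$ | $k^{2r+o(1)}$ |

We note two consequences.

1. By (3), the choice $r=\lceil1/(1-p)\rceil$ always gives $p<p_r$. With Theorem 3.6, the exponent for certifying global optimality is therefore $\Theta(1/(1-p))$ as $p\to1$.
2. Fourth-order methods for independent component analysis estimate a dictionary with a sample exponent that does not depend on $p$ [Auddy and Yuan, 2023]. In the low-degree sense, proving that a dictionary is optimal can thus require an arbitrarily higher power of $k$ than estimating it.

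## 4 Proposed algorithm

Let $\pi_0=1,\pi_1,\dots$ be the orthonormal polynomials of one Bernoulli-Gaussian entry. Let $\phi_H(x)$ list the products $\prod_{j\notin H}\pi_{\alpha_j}(x_j)$ with $|\alpha|\le2r$. They form an orthonormal basis of the polynomials in Assumption 3.1, so the assumption is equivalent to the following eigenvalue test.

**Algorithm 1** Certifying a candidate factorization $X=AS$

1. Reject if $S$ has a zero row. Otherwise form $\bar S$.
2. For every $|H|\le\ell$ and every cell $\mathcal C$ over $H$, compute
$$M_{\mathcal C}=\frac1{n\Pr[s\in\mathcal C]}\sum_{i:\,\bar s_i\in\mathcal C}\phi_H(\bar s_i)\phi_H(\bar s_i)^\top .$$
3. Accept if the eigenvalues of every $M_{\mathcal C}$ lie in $[1-1/\ell,\,1+1/\ell]$.

There are $O(k^\ell)$ matrices, each of size at most $(k+1)^{2r}$. The test therefore takes polynomially many arithmetic operations for fixed $p$. We have not optimized $\ell$, and we do not claim that the test is practical.

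The outcome is unchanged by permuting or rescaling the rows of $S$, including sign changes. Hence the test applies directly to an exactly recovered factorization. By Theorem 3.2, acceptance proves identifiability whether or not the data came from the Bernoulli-Gaussian model.

## 5 Conclusion

Global identifiability under the volume criterion can be certified in polynomial time at every fixed density below one. For sufficient scattering, the sample exponent climbs through the even integers at the Gauss–Hermite densities $p_r$, with matching low-degree lower bounds. Our results leave open the behavior exactly at $p=p_r$. For global optimality itself, they determine the exponent only up to a constant factor.

## A Proof of Lemma 3.3

Put $N=2r+1$, $\delta=\mu-m_r$ and $\Delta(x)=\mathrm E|g-x|-\psi(x)$. The function $\psi$ is even and 1-Lipschitz, with $|x|\le\psi(x)\le1+|x|$. With $c=1/R$, the lemma states that

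$$\mathrm E\Delta(\sigma g)\le\delta(2-c).\tag{4}$$

We use the polynomial majorants underlying the Weyl circles of the classical moment problem [Akhiezer, 1965]. Let $z=x+it$ with $t>0$. Let $P$ be a real polynomial of degree at most $N$ such that $P(z)$ is nonzero and purely imaginary. Then $1+P(y)^2/|P(z)|^2$ vanishes at $y=z$ and $y=\bar z$. Its quotient by $(y-x)^2+t^2$ is a polynomial of degree at most $4r$. Hence every $Y\in\mathcal M_r$ satisfies

$$\mathrm E\frac{t^2}{|Y-z|^2}-\mathrm E\frac{t^2}{|g-z|^2}=U(g)-U(Y),\qquad U(Y)=\frac{t^2}{|P(z)|^2}\,\mathrm E\frac{P(Y)^2}{|Y-z|^2}\ge0.\tag{5}$$

Since $|y|=\frac2\pi\int_0^\infty\big(1-\frac{t^2}{y^2+t^2}\big)dt$, choosing such a $P$ for each $t$ gives

$$\mathrm E|g-x|-\mathrm E|Y-x|=\frac2\pi\int_0^\infty\big(U(g)-U(Y)\big)\,dt.\tag{6}$$

We also need $Q_j(z)=\mathrm E[\mathrm{He}_j(g)/(g-z)]$. Writing $1/(g-z)=i\int_0^\infty e^{-iv(g-z)}dv$ gives

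$$Q_j(z)=i(-i)^j\int_0^\infty v^je^{ivz-v^2/2}\,dv .$$

Thus $Q_j'=-Q_{j+1}$. The Hermite recurrence gives $Q_1=zQ_0+1$ and $Q_{j+1}=zQ_j-jQ_{j-1}$ for $j\ge1$. By induction,

$$Q_N\mathrm{He}_{N-1}-Q_{N-1}\mathrm{He}_N=(N-1)!.\tag{7}$$

Set $a(t)=|\mathrm{He}_N(it)|$ and $q(t)=\int_0^\infty v^Ne^{-vt-v^2/2}dv$. Then $|Q_N(x+it)|\le q(t)$, with equality at $x=0$.

**Lemma A.1 (Pointwise bound).** *We have*

$$\frac\mu N\,e^{-(N-1)/(3N-6)}\le\delta\le\frac\mu N,\qquad \Delta(x)\le\delta\Big(1+\frac{|x|}{\sqrt{N-2}}\Big).$$

*Proof.* Write $F=\mathrm{He}_N(z)$, $L=\mathrm{He}_{N-1}(z)$, and $F\bar L=\xi+it\kappa$ with $\xi,\kappa$ real. From $F'=NL$ and $L'=zL-F$ we obtain

$$\partial_x\kappa=x\kappa-\xi,\qquad\partial_x|L|^2=2x|L|^2-2\xi,\qquad\partial_t|F|^2=2Nt\kappa .$$

Also $L/F=\frac1N\sum_y(z-y)^{-1}$, where $y$ runs over the zeros of $\mathrm{He}_N$. Therefore

$$\kappa=\frac{|F|^2}N\sum_y\frac1{|z-y|^2}>|L|^2,\qquad\partial_x\kappa=\frac{|F|^2}N\sum_y\frac y{|z-y|^2},$$

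where the inequality is Cauchy–Schwarz. Pairing $y$ with $-y$ shows that $\kappa$ increases with $|x|$. Integrating $\partial_t|F|^2$ from $t=0$, and using $\mathrm{He}_N(0)=0$, then gives $|F|\ge a(t)$.

For fixed $t$, the function $|L|^2/\kappa^2$ tends to zero as $|x|\to\infty$, and its derivative is $2\xi(|L|^2-\kappa)/\kappa^3$. At its maximum we therefore have $\xi=0$, so that $|F||L|=t\kappa$. It follows that

$$|L|/\kappa\le t/a(t)\qquad\text{for all }x.\tag{8}$$

Choose $P=(\mathrm{Re}\,L)\mathrm{He}_N-(\mathrm{Re}\,F)\mathrm{He}_{N-1}$. Then $P(z)=it\kappa$. Let $u(x,t)=U(g)$ for this choice. In the identity

$$\mathrm E\frac{P(g)^2}{g-z}=P(z)\,\mathrm E\frac{P(g)}{g-z}+\mathrm E\Big[P(g)\frac{P(g)-P(z)}{g-z}\Big],$$

the last term equals $-(N-1)!\,\mathrm{Re}\,F\,\mathrm{Re}\,L$ by orthogonality, so it is real. Taking imaginary parts gives

$$u=\omega/\kappa,\qquad\omega=\mathrm{Re}\,L\ \mathrm{Re}\,Q_N-\mathrm{Re}\,F\ \mathrm{Re}\,Q_{N-1}.$$

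In particular, $u(0,t)=tq(t)/a(t)$. The recurrences give

$$\partial_x\omega=\mathrm{Re}(zL)\,\mathrm{Re}\,Q_N-\mathrm{Re}\,L\ \mathrm{Re}(zQ_N)=t\,\mathrm{Im}(Q_N\bar L).$$

For $x\ge0$, both $u$ and $\partial_x\kappa$ are nonnegative. So (8) yields $\partial_xu\le tq|L|/\kappa\le t\,u(0,t)$. By (6) and evenness,

$$\Delta(x)\le\frac2\pi\int_0^\infty(1+t|x|)\,u(0,t)\,dt.\tag{9}$$

At $x=0$, the polynomial $P$ is a multiple of $\mathrm{He}_N$, so $U$ vanishes on $\nu_r$. Thus (6) gives, for all $Y\in\mathcal M_r$,

$$\delta=\frac2\pi\int_0^\infty\frac{tq(t)}{a(t)}\,dt,\qquad\mathrm E|Y|-m_r=\frac2\pi\int_0^\infty\frac{t^2}{a(t)^2}\,\mathrm E\frac{\mathrm{He}_N(Y)^2}{Y^2+t^2}\,dt.\tag{10}$$

Let $T$ have density proportional to $q$ on $(0,\infty)$, and put $I_j=\int_0^\infty v^je^{-v^2/2}dv$. Then $\int q=I_{N-1}=(N-2)!!/\mu$, and

$$\mathrm ET^2=\frac{2I_{N-3}}{I_{N-1}}=\frac2{N-2},\qquad\mathrm ET=\frac{I_{N-2}}{I_{N-1}}\le\sqrt{\frac{I_{N-3}}{I_{N-1}}}=\frac1{\sqrt{N-2}} .$$

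Moreover, $t/a(t)=\eta(t)/N!!$, where $\eta(t)=\prod_{y>0}(1+t^2/y^2)^{-1}$. The two lowest coefficients of $\mathrm{He}_N$ give $\sum_{y>0}y^{-2}=(N-1)/6$. Hence

$$\delta=\frac\mu N\,\mathrm E\eta(T),\qquad e^{-(N-1)t^2/6}\le\eta(t)\le1 .$$

Jensen's inequality gives the bounds on $\delta$. Since $\eta$ is decreasing, $\mathrm E[T\eta(T)]\le\mathrm ET\,\mathrm E\eta(T)$, and (9) gives the bound on $\Delta$. □

Since $1-p_r=(\delta/\mu)(2-\delta/\mu)$, the lemma implies (3). Taking $Y\sim\nu_{r+1}$ in (10) shows that $m_{r+1}>m_r$.

**Lemma A.2 (Gain from a Gaussian shift).** *Inequality (4) holds whenever*

$$(1+c)^2\sum_{j=0}^{N-2}(j+1)c^{2j}\ge N+\tfrac12.\tag{11}$$

*Proof.* Lemma A.1 covers $\sigma=0$, so assume $c<1$. Let the conditional law of $Y$ given $g$ lie in $\mathcal M_r$, and put $Z=c(Y+\sigma g)$. The infimum of $\mathrm E|Z|$ over all such $Y$ is $c\,\mathrm E\psi(\sigma g)$. Indeed, by the Lipschitz property, nearly optimal conditional laws can be chosen piecewise constant in $g$.

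Every polynomial in $(Y,g)$ of degree at most $2N-2$ in $Y$ has the same mean as it has for independent standard normals. In particular, $Z\in\mathcal M_r$. In the addition formula

$$\mathrm{He}_N(Z)=\sum_{j=0}^N\binom Njc^j(1-c^2)^{(N-j)/2}\,\mathrm{He}_j(Y)\,\mathrm{He}_{N-j}(g),$$

let $V$ be the sum of the terms with $j\le N-2$. The means of $\mathrm{He}_N(Z)V$, $V^2$ and $Z^2V^2$ can all be computed for independent normals. The first two equal $N!\beta$, where

$$\beta=\Pr[\mathrm{Bin}(N,1-c^2)\ge2]=(1-c^2)^2\sum_{j=0}^{N-2}(j+1)c^{2j}.$$

For the third, let $\partial$ be the derivative in the unit direction $(c,c\sigma)$. The polynomial $V$ has pure Hermite degree $N$. So $ZV-\partial V$ and $\partial V$ are orthogonal, and Gaussian integration by parts gives

$$\mathrm EZ^2V^2=\mathrm EV^2+2\mathrm E(\partial V)^2\le\mathrm EV^2+2\mathrm E\|\nabla V\|^2=M\,N!\beta,\qquad M=2N+1 .$$

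By Cauchy–Schwarz, $\mathrm E[\mathrm{He}_N(Z)^2/(Z^2+t^2)]\ge N!\beta/(M+t^2)$.

Put $f=q/a$. At $z=it$, identity (7) and the recurrences give $tf-f'=N!/a^2$. Substituting in (10) and integrating by parts,

$$\mathrm E|Z|-m_r\ge\frac{2\beta}\pi\int_0^\infty\frac{t^2(tf-f')}{M+t^2}\,dt=\frac{2\beta}\pi\int_0^\infty tf\Big(\frac{t^2}{M+t^2}+\frac{2M}{(M+t^2)^2}\Big)dt\ge\frac{2\beta\delta}M .$$

The boundary terms vanish because $f=O(1/t)$. The last step holds because the bracket is at least $2/M$ when $M\ge4$.

Hence $\mathrm E\Delta(\sigma g)\le(\delta/c)(1-2\beta/M)$. This is at most $\delta(2-c)$ when $\beta\ge(N+\frac12)(1-c)^2$, which is (11). □

*Proof of Lemma 3.3.* Define $c_3=0.6$, $c_5=c_7=c_9=0.7$, and $c_N=1-3/(N+1)$ for $N\ge11$. Condition (11) holds at $c_N$:

- For $N=3$ its left side exceeds $4.4$, for $N=5$ it exceeds $9.1$, and for $N=7,9$ it exceeds $9.9$.
- For $N\ge11$ we have $\beta=1-c_N^{2N-2}\big(1+(N-1)(1-c_N^2)\big)\ge1-7e^{-5}>3/4$, while $(N+\frac12)(1-c_N)^2\le9/(N+1)\le3/4$.

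The left side of (11) increases with $c$, so (4) holds for $c\ge c_N$. Three cases remain.

*Case $N=3$, $c\le0.6$.* Since $\psi(x)\ge|x|$, we have $\mathrm E\Delta(\sigma g)\le\mu(R-\sigma)\le\mu/3$. This is less than $1.4\,\delta$, because $\delta=\mu-1/\sqrt3>0.22$.

*Case $N\ge11$, $0.7\le c\le c_N$.* Lemma A.1 gives $\mathrm E\Delta(\sigma g)\le\delta(1+\mu\sigma/\sqrt{N-2})$. So it suffices that

$$(N-2)\,\frac{c^2(1-c)}{1+c}\ge\frac2\pi .$$

The left side decreases on $[0.7,1]$. At $c_N$ it equals $3(N-2)^3/\big((N+1)^2(2N-1)\big)$, which increases with $N$ and exceeds $0.72$ at $N=11$.

*Case $N\ge5$, $c\le0.7$.* The Mills ratio bound $\Pr[g>x]\ge\frac{x}{1+x^2}\frac{e^{-x^2/2}}{\sqrt{2\pi}}$, valid for $x\ge0$, gives

$$\Delta(x)\le\mathrm E|g-x|-|x|\le\frac{\mu e^{-x^2/2}}{1+x^2}.$$

Put $x_0=0.81\sqrt{N-2}$. The quantity $Ne^{-x_0^2/2}/(1+x_0^2)$ decreases with $N$ and is below $0.63$ at $N=5$. Lemma A.1 gives $N\delta/\mu\ge e^{-4/9}>0.64$. Thus $\Delta(x)\le\delta$ for $|x|\ge x_0$. Applying Lemma A.1 for $|x|<x_0$,

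$$\frac{\mathrm E\Delta(\sigma g)}\delta\le1+\frac{\mu\sigma\big(1-e^{-x_0^2/(2\sigma^2)}\big)}{\sqrt{N-2}}\le1+0.46\cdot0.81\,\mu<1.3\le2-c .$$

Here we used $\max_{v>0}(1-e^{-v^2/2})/v=0.451\ldots<0.46$. □

## B Proof of Theorem 3.2

**Lemma B.1.** *Let $p<p_r$, $0<\tau\le1$, $\|h\|^2=1-\tau^2$ and $\sigma=\sqrt p\,\tau$. Then*

$$\sigma\,\mathrm E\psi(h^\top s/\sigma)\ge p\mu(1+\gamma\tau),\qquad\gamma=\sqrt{p_r/p}-1>0 .$$

*Proof.* Given the support of $s$, the variable $h^\top s$ is centered normal. Its variance $v$ lies in $[0,1-\tau^2]$ and has mean $p(1-\tau^2)$. By Lemma 3.3, the left side is at least $\mathrm E\Phi(v)$, where

$$\Phi(v)=\mu\sqrt{\sigma^2+v}-2\delta\sigma+\frac{\delta\sigma^2}{\sqrt{\sigma^2+v}} .$$

This function is concave because $3\delta\le\mu$. Hence $\mathrm E\Phi(v)\ge(1-p)\Phi(0)+p\Phi(1-\tau^2)$.

Write $\lambda=\sqrt p$, $\theta=\sqrt{p_r}$ and $\rho=\sqrt{1-(1-\lambda^2)\tau^2}$. After division by $p\mu$, the lower bound becomes

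$$\frac{(1-\lambda^2)\theta\tau}\lambda+\rho-(1-\theta)\Big(2\lambda\tau-\frac{\lambda^2\tau^2}\rho\Big).$$

This is affine in $\theta$, with slope at least $\tau/\lambda$ because $\lambda\tau\le\rho$. It remains to show that its value at $\theta=\lambda$ is at least 1. That value is

$$\rho+(1-\lambda)\tau^2\Big(\frac{1-\lambda}\tau+\frac{\lambda^2}\rho\Big)\ \ge\ \rho+\frac{(1-\lambda)\tau^2}{(1-\lambda)\tau+\rho}\ \ge\ \rho+\frac{(1-\lambda^2)\tau^2}{1+\rho}=1 .$$

The first inequality is Cauchy–Schwarz. The second is equivalent to $(1-\lambda^2)\tau+\lambda\rho\le1$, which follows from Cauchy–Schwarz and $(1-\lambda^2)\tau^2+\rho^2=1$. □

*Proof of Theorem 3.2.* Write $\hat{\mathrm E}$ for the average over the columns of $\bar S$, and $\|f\|^2=\mathrm Ef(s)^2$ for a polynomial $f$. Assumption 3.1 bounds the norm of a symmetric operator. So any polynomials $f_1,f_2$ allowed there satisfy

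$$\big|\hat{\mathrm E}[1_{\mathcal C}f_1f_2]-\Pr[s\in\mathcal C]\,\mathrm Ef_1f_2\big|\le\ell^{-1}\Pr[s\in\mathcal C]\,\|f_1\|\|f_2\|.\tag{12}$$

We verify (2). Let $w$ be a unit vector with $d=\sqrt{1-\|w\|_\infty^2}>0$. Put $d_0=(p(1-p))^{3/2}/12$ and take $\ell\ge1/d_0$.

*Vectors with $d<d_0$.* Write $w=w_je_j+y$, with $y_j=0$ and $\|y\|=d$. Since $\hat{\mathrm E}|s_j|=p\mu$,

$$\hat{\mathrm E}|w^\top s|\ge|w_j|\,p\mu-\big|\hat{\mathrm E}[\mathrm{sign}(s_j)\,y^\top s]\big|+\hat{\mathrm E}\big[1_{s_j=0}|y^\top s|\big].$$

By (12) for the cells over $\{j\}$, the subtracted term is at most $d/\ell$. Also,

$$\hat{\mathrm E}[1_{s_j=0}(y^\top s)^2]\ge\tfrac12p(1-p)d^2,\qquad\hat{\mathrm E}[1_{s_j=0}(y^\top s)^4]\le\tfrac92d^4 .$$

By Hölder's inequality, $\hat{\mathrm E}[1_{s_j=0}|y^\top s|]\ge2d_0d$. Hence $\hat{\mathrm E}|w^\top s|\ge p\mu-d^2+d_0d>p\mu$.

*Vectors with $d\ge d_0$.* In this part, $o(1)$ tends to zero as $\ell\to\infty$, uniformly in $k,n,S,w$ and the cell. Let $H$ index the $\min(\ell,k)$ largest entries of $w$ in absolute value. Write $w=h+y$, with $h$ supported on $H$ and $y$ off $H$. Then $\|y\|_\infty\le\ell^{-1/2}$. Put $\tau=\|y\|$ and $\sigma=\sqrt p\,\tau$.

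Call a cell over $H$ bounded if its defining intervals are bounded. We use three facts.

1. On a bounded cell $\mathcal C$, the value of $h^\top s$ is within $\|h\|_1/\ell\le\ell^{-1/2}$ of a constant $x_{\mathcal C}$.
2. The other cells have total probability at most $\ell\Pr[|g|>\ell]=o(1)$. By Cauchy–Schwarz, they contribute $o(1)$ to $\mathrm E(1+|h^\top s|)$.
3. By (12), each cell has empirical mass $(1+o(1))\Pr[s\in\mathcal C]$. Conditionally on it, the first $4r$ empirical moments of $y^\top s$ are within $o(1)$ of the Bernoulli-Gaussian ones. These in turn are within $o(1)$ of the moments of $\sigma g$, since the cumulants of order $j\ge3$ are $O(\|y\|_\infty^{j-2})$.

Set $\tau_0=\mu p(1-p)d_0^2/4$, and suppose first that $\tau<\tau_0$. On a bounded cell, Jensen's inequality gives $\hat{\mathrm E}[\,|w^\top s|\mid\mathcal C]\ge|x_{\mathcal C}|-o(1)$. Summing over these cells,

$$\hat{\mathrm E}|w^\top s|\ge\mathrm E|h^\top s|-o(1)\ge\mathrm E|w^\top s|-\tau_0-o(1).$$

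Let $W\in[0,1]$ be the norm of $w$ restricted to the support of $s$. Then $\mathrm E|w^\top s|=\mu\,\mathrm EW$, and

$$\mathrm EW-p=\mathrm E[W-W^2]\ge\tfrac12\mathrm E[W^2(1-W^2)]=\tfrac12p(1-p)(1-\|w\|_4^4)\ge\tfrac12p(1-p)d_0^2 .$$

So $\hat{\mathrm E}|w^\top s|\ge p\mu+\tau_0-o(1)$.

Now suppose that $\tau\ge\tau_0$. Let $\chi$ be the empirical law of $y^\top s/\sigma$ given $\mathcal C$. Its vector $\mathbf m'$ of moments up to order $4r$ is within $o(1)$ of the Gaussian vector $\mathbf m$.

Fix $\epsilon\in(0,1)$. For large $\ell$, the vector $\mathbf m+(1-\epsilon)(\mathbf m-\mathbf m')/\epsilon$ is close to $\mathbf m$, so its Hankel matrix is positive definite. By the truncated Hamburger theorem, it is the moment vector of a probability law $\chi'$. The mixture $(1-\epsilon)\chi+\epsilon\chi'$ lies in $\mathcal M_r$, and both components have second moment at most 2. Hence $\mathrm E_\chi|x+Y|\ge\psi(x)-3\epsilon$ for all $x$.

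It follows that $\hat{\mathrm E}[\,|w^\top s|\mid\mathcal C]\ge\sigma\psi(x_{\mathcal C}/\sigma)-o(1)$ on every bounded cell. Summing and applying Lemma B.1,

$$\hat{\mathrm E}|w^\top s|\ge\sigma\,\mathrm E\psi(h^\top s/\sigma)-o(1)\ge p\mu(1+\gamma\tau_0)-o(1).$$

In both cases, (2) holds once $\ell$ is large enough in terms of $p$ and $r$. □

## C Proof of Theorem 3.4

Fix a small $\eta>0$. We first treat the unnormalized columns $s_i$.

Put $\zeta(x)=\sum_{j\le k}\sum_{a=1}^{2r}\pi_a(x_j)^2$, so that $\|\phi_H\|^2\le(1+\zeta)^{2r}$ for every $H$. The variable $\zeta(s)$ is a sum of $k$ i.i.d. terms with mean $2r$ and finite moments of all orders. Hence $\Pr[\zeta>3rk]$ decays faster than every power of $k$, and $\mathrm E[(1+\zeta)^{2r}1_{\zeta>3rk}]\to0$. By Markov's inequality, with high probability, discarding the columns with $\zeta>3rk$ changes all the matrices below, and their means, by $o(1)$.

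The matrix Bernstein inequality [Tropp, 2012] has the following consequence. Take $n$ i.i.d. positive semidefinite $m\times m$ matrices of norm at most $K$, whose mean has norm at most 1. Their average deviates from the mean by more than $\eta\le1$ with probability at most $2m\exp(-n\eta^2/(3K))$.

Apply this with $K=(4rk)^{2r}$ and $m\le(k+1)^{2r}$. Consider any fixed family of $O(k^\ell)$ events $\mathcal C$, each depending on a set $H$ of coordinates. For large $C$, a union bound shows that with probability $1-o(1)$ all of them satisfy

$$\Big\|\frac1n\sum_{i:\,s_i\in\mathcal C}\phi_H(s_i)\phi_H(s_i)^\top-\Pr[s\in\mathcal C]\,I\Big\|\le2\eta.\tag{13}$$

For each cell $\mathcal C$, move the nonzero finite endpoints of its intervals inward and outward by a small fixed amount. This gives events $\mathcal C^-\subseteq\mathcal C\subseteq\mathcal C^+$ whose probabilities differ by at most $\eta$. We use (13) for these events.

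Now write $\bar S=\Lambda S$ with $\Lambda$ positive diagonal. Subgaussian concentration of the row norms gives $\|\Lambda-I\|\le\epsilon:=C_1\sqrt{(\log k)/n}$ with probability $1-o(1)$, where $C_1$ depends only on $p$. For large $k$, this implies $\mathcal C^-\subseteq\Lambda^{-1}\mathcal C\subseteq\mathcal C^+$.

The map $f\mapsto f\circ\Lambda$ is a tensor product of at most $k$ dilations acting on univariate polynomials of degree at most $2r$. Each is within $C_2\epsilon$ of the identity, where $C_2$ depends only on $p$ and $r$. Since $k\epsilon\le C_1/\sqrt C$, for large $C$ we have

$$\|f\circ\Lambda-f\|\le\big((1+C_2\epsilon)^k-1\big)\|f\|\le\eta\|f\| .$$

Applying (13) to $f\circ\Lambda$ places $\frac1n\sum_{\bar s_i\in\mathcal C}f(\bar s_i)^2$ between the two numbers $(\Pr[s\in\mathcal C]\pm3\eta)(1\pm\eta)^2\|f\|^2$. Cell probabilities are bounded below in terms of $p$ and $\ell$. So a small enough $\eta$ gives Assumption 3.1. □

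## D Proofs of Theorems 3.5 and 3.6

Let $h_\alpha$ be the orthonormal Hermite polynomials in $kn$ variables. For each $B$, a test $f$ is a polynomial of degree at most $D$ in the unmasked matrix. Expanding it in the $h_\alpha$ and applying Cauchy–Schwarz gives

$$\mathrm{Adv}_D^2\le\mathrm E\sum_{1\le|\alpha|\le D}\big(\mathrm E[h_\alpha(G')\mid B]\big)^2.\tag{14}$$

We use two elementary estimates.

- If $|Y|\le K-1$, then $\hat y_j:=\mathrm E\,\mathrm{He}_j(Y)/\sqrt{j!}$ satisfies $|\hat y_j|\le K^j$. This follows by expanding $\mathrm{He}_j(y)=\mathrm E(y+ig)^j$.
- At most $2^mL^{m/d}$ integer vectors of length $L$ have sum $m$ and all entries either zero or at least $d$. Indeed, one chooses a composition of $m$ and then places its at most $m/d$ parts.

*Proof of Theorem 3.5.* Consider the symmetric tridiagonal matrix of size $2r+1$ with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{2r-1},\lambda$. Let $Y$ follow its spectral measure at $e_1$. A closed walk from the first index needs $4r$ steps to use the last entry. So $Y$ has Gaussian moments up to order $4r-1$.

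As $\lambda\to\infty$, the continued fraction for the Stieltjes transform of $Y$ converges to that of the leading block of size $2r-1$. The spectral measure of that block is $\nu_{r-1}$. Since $\mathrm EY^2=1$, it follows that $\mathrm E|Y|\to m_{r-1}$. As $p>p_{r-1}$, we can fix $\lambda$ so that $\mathrm E|Y|<\sqrt p\,\mu$.

Draw $v$ uniformly from $\{\pm1\}^k$. Let $b_i$ be the $i$th column of $B$, with $|b_i|$ nonzero entries. Put $u_i=(b_i\odot v)/\sqrt{|b_i|}$ if $|b_i|\ge pk/2$, and $u_i=0$ otherwise. The $i$th column of $G'$ is

$$g_i+(Y_i-u_i^\top g_i)\,u_i,$$

where the $g_i$ are standard normal vectors and the $Y_i$ are copies of $Y$, all independent.

Sufficient scattering would imply

$$\frac{\|S^\top v\|_1}{n\sqrt k}\ge\frac1n\Big(\frac1k\sum_j\|S_{j,:}\|_1^2\Big)^{1/2}\ge\frac1{nk}\sum_i\|s_i\|_1 .$$

Given $v$, the two outer expressions are averages of $n$ i.i.d. terms with bounded variance. When $u_i\ne0$ we have $v^\top s_i=\sqrt{|b_i|}\,Y_i$, so the left side tends to $\sqrt p\,\mathrm E|Y|$ in probability. Since $\|s_i-b_i\odot g_i\|_1\le\sqrt k\,|Y_i-u_i^\top g_i|$, the right side tends to $p\mu$. The condition therefore fails with probability $1-o(1)$.

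Given $B$ and $v$, the Hermite coefficient of column $i$ at a multi-index $\alpha$ is $\hat y_{|\alpha|}\sqrt{|\alpha|!/\alpha!}\;u_i^\alpha$. Let $u_i'$ be defined from an independent copy of $v$. By the multinomial theorem, the right side of (14) equals

$$\sum_{1\le j_1+\dots+j_n\le D}\mathrm E\prod_{i=1}^n\hat y_{j_i}^2\,(u_i^\top u_i')^{j_i}.$$

Only terms with every $j_i$ equal to zero or at least $4r$ survive. Given $B$, the product $u_i^\top u_i'$ is either zero or an average of at least $pk/2$ independent signs. By Khinchin's inequality, its $L_m$ norm is at most $\sqrt{2m/(pk)}$. Hölder's inequality and the counting estimate give

$$\mathrm{Adv}_D^2\le\sum_{m=4r}^D\Big(2K^2n^{1/(4r)}\sqrt{2D/(pk)}\Big)^m .$$

This tends to zero when $n=o\big((k/D)^{2r}\big)$. □

*Proof of Theorem 3.6.* Let $O$ be a Haar orthogonal matrix, let $\mathbf Y\in\mathbb R^{k\times n}$ have i.i.d. entries from $\nu_r$, and put $G'=O^\top\mathbf Y$. Here $O$, $\mathbf Y$ and $B$ are independent.

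*The hidden dictionary has smaller volume.* The factorization $X=(AO^\top)(OS)$ can be rescaled to feasible points of (1) with volume arbitrarily close to $|\det A|\prod_j\|(OS)_{j,:}\|_1$. Every feasible rescaling of $(A,S)$ has volume at least $|\det A|\prod_j\|S_{j,:}\|_1$. By the arithmetic–geometric mean inequality, it suffices to prove

$$\frac1{nk}\sum_j\|(OS)_{j,:}\|_1<\frac1n\min_j\|S_{j,:}\|_1.\tag{15}$$

With high probability, $\max|O_{jl}|=o(1)$. Condition on such an $O$. The columns of $S$ are then i.i.d. copies of $b\odot x$, where $x=O^\top y$ and $y\sim\nu_r^{\otimes k}$. Each $x_j$ is subgaussian, with $\mathrm E|x_j|=\mu+o(1)$ uniformly in $j$ by the central limit theorem. Since $n\ge k$, a union bound shows that the right side of (15) is $p\mu+o(1)$ with high probability.

For the left side, put $\epsilon=\sqrt{1-p}$. We may take $c\le1/2$, so that $p\ge1/2$. The $j$th entry of $O(b\odot x)$ is $py_j+\xi$, where $\xi=\sum_l(b_l-p)O_{jl}x_l$. We have $\mathrm E[\xi\mid y]=0$ and

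$$\mathrm E[\xi^4\mid y]\le3\epsilon^4\Big(\sum_lO_{jl}^2x_l^2\Big)^2+\sum_lO_{jl}^4x_l^4\le(3\epsilon^4+o(1))\sum_lO_{jl}^2x_l^4 .$$

The law $\nu_r$ is bounded and matches four Gaussian moments, so $\mathrm E[x_l^4\mid y_j]\le3+o(1)$. Thus $\mathrm E[\xi^4\mid y_j]\le16\epsilon^4$ for large $k$. The inequality $|a+\xi|\le|a|+\mathrm{sign}(a)\xi+2|\xi|1_{|\xi|\ge|a|}$ now gives

$$\mathrm E\big[\,|py_j+\xi|\ \big|\ y_j\big]-p|y_j|\le\min\Big(4\epsilon,\ \frac{256\,\epsilon^4}{|y_j|^3}\Big)\le\frac{512\,\epsilon^3}{y_j^2+\epsilon^2}.$$

By (5) at $z=i\epsilon$, and the formula for $u(0,t)$ in Appendix A,

$$\mathrm E\frac{\epsilon^2}{y_j^2+\epsilon^2}=\mathrm E\frac{\epsilon^2}{g^2+\epsilon^2}+\frac{\epsilon\,q(\epsilon)}{a(\epsilon)}\le2\epsilon+\frac{(2r)!!}{(2r+1)!!}\le2\epsilon+r^{-1/2}.$$

Since $\epsilon^2\le c/r$, we obtain $\mathrm E|py_j+\xi|\le p(\mu-\delta)+512(2c+\sqrt c)/r$. Lemma A.1 gives $\delta\ge\mu/(6r)$. For a small absolute constant $c$, this mean is therefore at most $p\mu-\delta/4$.

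The left side of (15) is an average of $n$ i.i.d. terms, each with mean at most $p\mu-\delta/4$ and second moment at most 1. Chebyshev's inequality gives (15) with probability $1-o(1)$.

*The advantage vanishes.* Let $d=4r+2$ and $\hat y_\alpha=\mathrm Eh_\alpha(\mathbf Y)$. Then $|\hat y_\alpha|\le K^{|\alpha|}$, and $\hat y_\alpha=0$ unless every nonzero entry of $\alpha$ is at least $d$. Rotations act orthogonally on the Hermite polynomials of each degree. Hence the degree-$m$ part of (14) equals

$$\sum_{|\alpha|=|\beta|=m}\hat y_\alpha\hat y_\beta\ \mathrm E\big[h_\alpha(G)\,h_\beta(OG)\big],$$

where $G$ is standard normal and $O$ is Haar.

By Wick's formula, the expectation over $G$ vanishes unless $\alpha$ and $\beta$ have the same column sums. Otherwise it is a sum of at most $m!$ products of $m$ entries of $O$, divided by $\sqrt{\alpha!\beta!}$. By Hölder's inequality, the full expectation is at most $m!\,\mathrm E|O_{11}|^m\le m^m(m/k)^{m/2}$ in absolute value.

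There are at most $2^m(nk)^{m/d}$ choices of $\alpha$. Given $\alpha$, list the nonzero entries of $\beta$ column by column. The resulting composition of $m$ determines their columns, so there are at most $2^mk^{m/d}$ choices of $\beta$. Therefore

$$\mathrm{Adv}_D^2\le\sum_{m=d}^D\Big(4K^2(nk^2)^{1/d}D^{3/2}k^{-1/2}\Big)^m .$$

This tends to zero when $n=o\big(k^{2r-1}/D^{6r+3}\big)$. □
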